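# Exact minimax estimation of the conditional tail index when covariates are omitted

Claude

*Autonomous unpublished manuscript*

## Abstract

The tail index of a heavy-tailed response may depend on covariates of which only some are recorded. We assume that, given all covariates, the tail is Pareto up to a power remainder of known order $\rho>0$, with known bounds on the parameters and a weak continuity condition in the recorded covariates. We also assume that the omitted covariates bring the index within $\lambda$ of its maximum with probability at least of order $\lambda^D$.

For regular designs we prove that the minimax mean relative error for the conditional extreme-value index is asymptotic to
$$\pi\kappa D^2\Big(\frac{\log\log n}{\log n}\Big)^2,\qquad \kappa=(1+2\rho)\tan\frac{\pi}{2+4\rho}.$$
In the same model the bias of the Hill estimator can be of order $1/\log n$. The bound is attained by a local fit of Pareto mixtures that needs no threshold. Not knowing $D$ costs exactly a factor two.

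We also determine how far extrapolation can go. Extreme conditional quantiles can be estimated with uniformly vanishing relative error down to exceedance probability $e^{-(1-\varepsilon)T_n}$, and not below $e^{-(1+\varepsilon)T_n}$, where $T_n=\pi(\log n)^2/(16\kappa D\log\log n)$.

## 1 Introduction

A distribution function $F$ is of Pareto type, with extreme-value index $\gamma>0$, when
$$1-F(z)=z^{-1/\gamma}l(z)\tag{1}$$
and $l$ is slowly varying. The standard estimators of $\gamma$, such as those of Hill (1975) and Smith (1987), use the exceedances over a high threshold. If $l$ tends to a constant at a power rate, the optimal error is a power of the sample size $n$ (Hall and Welsh, 1984). Drees (1998, 2001) obtained sharper bounds and allowed more slowly decaying remainders. When only the size of the remainder is restricted, the Hill estimator has the optimal rate.

With covariates, $\gamma$ becomes a function. Davison and Smith (1990) modelled it parametrically. Hall and Tajvidi (2000) and Beirlant and Goegebeur (2004) used local likelihood, and Gardes and Girard (2008) used moving windows.

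If the index can depend on the recorded covariates, it can also depend on unrecorded ones. A fire claim may be recorded with its year but without the type of building. Condition (1) survives such an omission, but a power remainder need not. For example, let $W$ be uniform on $[0,1]$, and given $W$ let $Z$ be strict Pareto with $1/\gamma=1+W$. Then
$$P(Z>z)=z^{-1}\,\frac{1-z^{-1}}{\log z},\qquad E(\log Z-t\mid \log Z>t)=1-\frac1t+O(t^{-2}).\tag{2}$$
The second quantity is what the Hill estimator estimates at threshold $e^t$. The sample ends near $t=\log n$, so a bias of order at least $1/\log n$ remains at every usable threshold. The remainder condition of Beirlant and Goegebeur (2004) admits this example, with second-order parameter zero.

In this paper we ask how well the conditional index and extreme conditional quantiles can be estimated after such an omission. We answer both questions with exact constants. To our knowledge, not even the order of the minimax risk for the index has been published for this model.

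Heterogeneous tails have been studied by Einmahl and He (2023), who derive the limit law of the Hill estimator for the average distribution, and by Haxholli and Lorenzi (2023), who relate the marginal index to the largest conditional one. On the logarithmic scale, Pareto mixtures are exponential mixtures (Jewell, 1982). For these, Rebafka and Roueff (2010) give minimax rates for the mixing density and a consistent estimator of its support. The closest analytic result is that of Brown and Grabovsky (2024), who find the exact power law for extrapolating a completely monotone function from a fixed interval.

Several of our tools have precedents. Minimizing a functional over a confidence band goes back to Donoho (1988). Duality and complex analysis are used for minimax bounds in mixtures by Wu and Yang (2019) and Polyanskiy and Wu (2019). The gain over the Hill estimator resembles that of the Lanczos method over the power method (Kuczyński and Woźniakowski, 1992).

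Section 2 introduces the model and the estimators. Section 3 gives the main theorems, and section 4 deals with the tuning parameters. Section 5 contains examples. The proofs are in the appendices.

## 2 Local fitting of Pareto mixtures

Let $Z_1,\dots,Z_n$ be independent responses at fixed design points $x_1,\dots,x_n\in\mathbb R^d$. The omitted covariate $W$ has an unknown law $\Pi$ on an arbitrary measurable space. At covariate value $x'$ we assume
$$1-F(z\mid x')=\int z^{-1/\gamma(x',w)}\big\{a(x',w)+z^{-\rho/\gamma(x',w)}r(z;x',w)\big\}\,\Pi(dw),\qquad z\ge1.\tag{3}$$
The functions $\gamma$, $a$ and $r$ are unknown, and are bounded in terms of a constant $M$ as specified in section 3. If the law of $W$ depends on $x'$ through a density, that density can be absorbed into $a$ and $r$.

Fix a point $x$. The extreme-value index of $F(\cdot\mid x)$ and its upper quantiles are
$$\gamma(x)=\operatorname*{ess\,sup}_{w}\gamma(x,w),\qquad Q(p)=\inf\{z:1-F(z\mid x)\le p\}.$$

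Write $L=\log n$ and $\ell=\log\log n$, and take the bandwidth $h=\exp(-L/\ell^{1/4})$. Let $N$ be the number of design points within distance $h$ of $x$. Let $\hat S(t)$ be the fraction of their responses that exceed $e^t$.

Consider $\alpha\in[1/M,M]$ and a positive measure $G$ on $[\alpha,M]$ of mass at most $M$. We say that $(\alpha,G)$ *fits* if
$$\Big|\hat S(t)-\int e^{-vt}G(dv)\Big|\le Me^{-(1+\rho)\alpha t}+L^2\Big\{\Big(\frac{e^{-\alpha t}}N\Big)^{1/2}+\frac1N\Big\}\tag{4}$$
for all multiples $t$ of $1/N$ in $[0,ML]$. For given $\alpha$ these constraints are linear in $G$, and they become weaker as $\alpha$ decreases.

Let $(\hat\alpha,\hat G)$ be a fitting pair with the largest $\alpha$. The maximum is attained by weak compactness. If no pair fits, take $\hat\alpha=1$ and a unit mass at 1. The data enter (4) through finitely many counts, so the choice can be made measurable. Put
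$$\hat\gamma=1/\hat\alpha,\qquad \int \hat Q(p)^{-v}\,\hat G(dv)=p,\tag{5}$$
where the second equation defines $\hat Q(p)$. If $\hat G=0$, put $\hat Q(p)=1$.

The procedure differs from local generalized Pareto fitting in two respects: (i) all thresholds are used together, each with its own tolerance, and (ii) the slowly varying factor created by $W$ is fitted, and no longer counted as bias.

## 3 Exact minimax risk and range of extrapolation

Throughout, $\rho>0$, $D>0$ and $M\ge\rho+4$ are fixed. We use the following conditions.

**C.1.** $1/M\le\gamma(x',w)\le M$, $\ 1/M\le a(x',w)\le M$ and $|r(z;x',w)|\le M$ for all arguments.

**C.2.** For all $w$ and $0<|x'-x|<1/2$,
$$|\gamma(x',w)-\gamma(x,w)|+|a(x',w)-a(x,w)|\le M(\log|x'-x|)^{-2}.$$

**C.3.** $\Pi\{w:\gamma(x,w)\ge\gamma(x)-\lambda\}\ge\lambda^D/M$ for $0<\lambda\le1$.

**C.4.** $\log N/\log n\to1$.

Hölder continuity of any order, uniformly in $w$, implies C.2 for large $M$. Condition C.3 prevents the heaviest tail from being carried by an arbitrarily rare part of the population. Condition C.4 holds whenever $N$ is at least of order $nh^d$. This covers regular grids, the designs of Beirlant and Goegebeur (2004), and a random sample with no recorded covariate, where all $x_i=x$.

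Let $\mathcal P_D$ be the class of models (3) that satisfy C.1–C.3. Define
$$\kappa=(1+2\rho)\tan\frac\pi{2+4\rho},\qquad \eta_n=2\pi\kappa D^2\frac{\ell^2}{L^2},\qquad T_n=\frac{\pi}{16\kappa D}\,\frac{L^2}{\ell}.$$
Infima over $T$ below run over all estimators.

**Theorem 1.** *Assume C.4. Then*
$$\lim_{n\to\infty}\frac{L^2}{\ell^2}\,\inf_T\,\sup_{\mathcal P_D}E\Big|\frac{T}{\gamma(x)}-1\Big|=\pi\kappa D^2,$$
*and the limit is attained by $\tilde\gamma=(1+\eta_n/2)\hat\gamma$.*

**Theorem 2.** *Assume C.4, and let $0<\varepsilon<1$.*

*(i) Uniformly over $\mathcal P_D$,*
$$\sup\Big\{\big|\hat Q(p)/Q(p)-1\big|:\ e^{-(1-\varepsilon)T_n}\le p\le 1/n\Big\}\to0\quad\text{in probability.}$$

*(ii) If $0<p_n\le e^{-(1+\varepsilon)T_n}$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{T>0}\ \sup_{\mathcal P_D}P\big(|\log T-\log Q(p_n)|\ge c\ell\big)\ge\tfrac12 .$$
*This remains true when the supremum is restricted to models with $\gamma(x)=1$.*

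Appendix 1 contains three analytic lemmas. The upper bounds are proved in Appendix 2 and the lower bounds in Appendix 3.

Both constants have the same origin. Measure the distance of a component from the heaviest one by $\lambda=\gamma(x)/\gamma(x,w)-1$, and put
$$\sigma=L\sqrt{2/(\pi\kappa)}.$$
Near $\lambda=0$, the data determine the cosine transform of the mixing measure, in the variable $\sqrt\lambda$, at frequencies below $\sigma$ (Proposition A.4). Perturbations that contain only higher frequencies cannot be detected (Proposition A.5). Each theorem then reduces to an extremal problem for entire functions of exponential type. The two solutions are
$$\sigma\sqrt{\eta_n}=2D\ell,\qquad \sigma=\frac4\pi\sqrt{2D\ell\,T_n}.\tag{6}$$

The dimension $d$ of the recorded covariate plays no role. The second-order parameter affects only the constants. For $\rho=1$ we have $\kappa=\sqrt3$, and $\kappa$ decreases to $\pi/2$ as $\rho\to\infty$.

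## 4 Selection of the tuning parameters

There is no threshold to select, and one bandwidth serves for all classes. The estimators use $M$ and $\rho$. The classes grow as $\rho$ decreases, so any positive lower bound on $\rho$ gives the same rates, with the corresponding $\kappa$.

The exponent $D$ describes covariates that were never observed and will rarely be known. It is not used by $\hat Q$ or $\hat\gamma$. For the index, the cost of not knowing it can be found exactly. For a sequence $T$ of estimators put
$$\mathcal R(T,D)=\limsup_{n\to\infty}\frac{L^2}{\ell^2}\sup_{\mathcal P_D}E\Big|\frac T{\gamma(x)}-1\Big|.$$

**Theorem 3.** *Assume C.4. Then $\mathcal R(\hat\gamma,D)=2\pi\kappa D^2$ for every $D>0$. Every sequence $T$ satisfies*
$$\mathcal R(T,D)+\mathcal R(T,D')\ge2\pi\kappa D^2\qquad\text{for all }D,D'>0.\tag{7}$$
*In particular, if $\mathcal R(T,D)/D^2$ is bounded over $D>0$, then $\mathcal R(T,D)\ge\mathcal R(\hat\gamma,D)$ for every $D$.*

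## 5 Examples

**Burr responses.** The conditional survival function $(1+z^{\rho/\gamma(x',w)})^{-1/\rho}$ has the form required in (3), with $a=1$ and $|r|\le1/\rho$.

**A smooth interior maximum.** Suppose that $W$ has a density bounded away from zero on a cube, and that $\gamma(x,\cdot)$ is twice continuously differentiable with its maximum at an interior point. Then C.3 holds, for large $M$, with $D$ equal to half the dimension of $W$.

**Lipschitz dependence.** Here $D$ is the number of omitted covariates, and the constant of Theorem 1 remains exact.

**Corollary.** *Assume C.4 and let $D$ be a positive integer. Consider the models satisfying C.1 and C.2 in which $W$ is uniform on $[0,1]^D$ and $\gamma(x,\cdot)$ is $M$-Lipschitz for the maximum norm. If $M$ is large enough, depending on $\rho$ and $D$, Theorem 1 holds with this class in place of $\mathcal P_D$.*

## 6 Conclusion

Under C.1–C.4, omitting covariates limits the accuracy for the conditional index to the order $(\log\log n/\log n)^2$. We found the exact constant, the exact cost of adapting to $D$, and the exact range of consistent extrapolation. These are worst-case limits on a logarithmic scale, and we make no claim about performance in moderate samples. Simultaneous adaptation to $\rho$ and $D$, and non-positive indices, are not treated here.

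## Appendix 1: analytic lemmas

From now on $z$ is complex, $R=L^{3/2}$, and $n$ is large. The positive constants $c,C$ may change from line to line and depend only on fixed parameters. We write $\|\nu\|$ for the total variation norm.

Let $PW(\theta)$ be the space of even entire functions of exponential type at most $\theta$ that are real and square integrable on $\mathbb R$. We use three standard facts. The first two are in Boas (1954, Chapter 6), and the third is Theorem 4.4.2 of Hörmander (1990).

- **(F1)** $PW(\theta)$ consists of the functions $\varphi(\xi)=\int_0^\theta\cos(\omega\xi)b(\omega)d\omega$ with real $b\in L^2$. Here $\|b\|_1\le C\sqrt\theta\,\|\varphi\|_2$.
- **(F2)** If $\varphi$ has exponential type at most $\theta$ and is bounded on $\mathbb R$, then $\log|\varphi(z)|$ is at most $\theta|\operatorname{Im}z|$ plus the Poisson integral of $\log|\varphi|$.
- **(F3)** If $\Phi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-2\Phi}<\infty$, then $\bar\partial v=f$ has a solution with $\int|v|^2e^{-2\Phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-2\Phi}$.

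Put
$$s=\frac1{1+2\rho},\quad \beta=\frac s{\sin(\pi s/2)},\quad \psi(y)=\min\Big(\rho y,\frac{1-y}2\Big),\quad g(z,y)=\log\Big|\frac{z+y}{z-y}\Big|.$$
Then $s<\beta<1$, $\ \kappa s=\tan(\pi s/2)$ and $\kappa^2(\beta^2-s^2)=1$. The two branches of $\psi$ meet at $s$.

For $y>0$ and $\operatorname{Re}z\ge0$ we have $g\ge0$. Expanding in odd powers of $y/z$, and using $|\cos j\vartheta|\le j|\cos\vartheta|$ for odd $j$, gives
$$g(z,y)=2y\operatorname{Re}(1/z)\,\{1+O(y^2/|z|^2)\},\qquad|z|\ge2y.\tag{A1.1}$$

**Lemma A.1.** *There is a positive $\mu\in L^2(0,\beta)$ with $2\int y\mu(y)dy=1/(2\pi\kappa)$ such that*
$$u(z)=\int_0^\beta g(z,y)\mu(y)\,dy$$
*satisfies $u=\psi$ on $[0,\beta]$ and $u\ge\psi$ on $[\beta,\infty)$.*

*Proof.* On the right half-plane slit along $(0,\beta]$, let $S(z)=\sqrt{z^2-\beta^2}$. Both $S$ and $S/z$ have positive real part there. Hence
$$U(z)=\frac{1-z}2+\frac z{\pi s}\arctan\frac{\kappa sS}z-\frac1\pi\arctan(\kappa S)$$
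is analytic. The identities $1+\kappa^2S^2=\kappa^2(z^2-s^2)$ and $z^2+\kappa^2s^2S^2=\kappa^2\beta^2(z^2-s^2)$ give
$$U'=\frac1{\pi s}\arctan\frac{\kappa sS}z-\frac12,\qquad U''=\frac1{\pi\kappa(z^2-s^2)S}.$$
Both $U$ and $U'$ vanish at infinity, so $U(z)\sim1/(2\pi\kappa z)$. Since $U'$ grows at most logarithmically at the boundary, $U$ extends continuously to the imaginary axis and to each side of the slit.

As its argument tends to $iq$ from the right, the real part of $\arctan$ tends to $\pi/2$ if $|q|>1$ and to $0$ if $|q|<1$. We apply this on each part of the boundary.

- On the imaginary axis, $S/z$ is real and $\kappa S$ is imaginary with modulus above 1. So $\operatorname{Re}U=0$.
- At a point $y$ of the slit, both arguments are imaginary, and each has modulus above 1 exactly when $y<s$. So $\operatorname{Re}U=\rho y$ for $y<s$, and $\operatorname{Re}U=(1-y)/2$ for $s<y\le\beta$.

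On $[\beta,\infty)$ the function $U$ is convex, with $U(\beta)=(1-\beta)/2$ and $U'(\beta)=-1/2$. Therefore $U\ge\psi$ there.

The jump of the normal derivative across the slit gives $-\Delta\operatorname{Re}U=2\pi\mu(y)dy$, where
$$\mu(y)=\frac1\pi\operatorname{Im}U'(y+i0)=\frac1{2\pi^2s}\log\left|\frac{y+\kappa s\sqrt{\beta^2-y^2}}{y-\kappa s\sqrt{\beta^2-y^2}}\right|.$$
This function is positive and square integrable. Thus $\operatorname{Re}U-u$ is bounded and harmonic in the half-plane, with zero boundary values, and so it vanishes. Comparing (A1.1) with $U(z)\sim1/(2\pi\kappa z)$ gives the first moment of $\mu$. ∎

Note that $\sigma^2/4=L^2/(2\pi\kappa)$. So if $\Lambda/L\to1$, then uniformly for $\operatorname{Re}z\ge0$ and $|z|\ge R/2$,
$$\Lambda u(z/\Lambda)=(1+o(1))\frac{\sigma^2}4\operatorname{Re}\frac1z.\tag{A1.2}$$

**Lemma A.2.** *There are distinct points $y_1,\dots,y_J\in[c/L,L]$, with $J\le CL$, such that $B(z)=\prod_j(z-y_j)/(z+y_j)$ satisfies*
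$$|B(t)|+|B'(t)|\le L^Ce^{-Lu(t/L)},\qquad t\ge1,\tag{A1.3}$$
$$\log\frac1{|B(z)|}\le(1+o(1))\frac{\sigma^2}4\operatorname{Re}\frac1z,\qquad\operatorname{Re}z\ge0,\ |z|\ge R.\tag{A1.4}$$

*Proof.* Let $\mu_L(dy)=\mu(y/L)dy$, so that $\int g(t,y)\mu_L(dy)=Lu(t/L)$. Define $y_j$ by $\mu_L(0,y_j]=j$, for $j$ up to the integer part of the total mass. The Cauchy–Schwarz inequality gives $y_1\ge c/L$. These nodes cut $(0,\beta L)$ into intervals of mass 1, apart from a last one of smaller mass. Hence $\sum y_j\le\int y\,\mu_L(dy)+L$, and (A1.1) gives (A1.4).

For (A1.3) we may assume that $t$ is not a node. The function $g(t,\cdot)$ increases up to $t$ and decreases afterwards. Set aside the last interval and the one containing $t$. The integral of $g(t,\cdot)$ over any other interval is at most its value at the endpoint nearer to $t$, and different intervals use different nodes. If one node is deleted, we set aside at most one more interval.

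Since $g(t,y)\le\log(1+2L/|t-y|)$, the integral over any set of mass at most 3 is $O(\ell)$. To see this, use the bound directly where $|t-y|\ge L^{-4}$, and the Cauchy–Schwarz inequality on the rest.

So $B(t)$, and each product with one factor deleted, has modulus at most $L^Ce^{-Lu(t/L)}$. Each factor has derivative at most 1 for $t\ge1$, and (A1.3) follows. ∎

The next lemma is a problem of approximation with varying weights, in the spirit of Totik (1994). Let $q(\xi)=\min(\xi^2,1)$, and put
$$\Delta_k(\varphi)=\sup_{\xi\in\mathbb R}e^{kq(\xi)}\big|e^{-k\xi^2}-\varphi(\xi)\big|.$$

**Lemma A.3.** *Let $k\to\infty$.*

*(a) If $\tau>4/\pi$, there are $\varphi_k\in PW(\tau k)$ with $\|\varphi_k\|_2\le C$ and $\Delta_k(\varphi_k)\to0$.*

*(b) If $0<\tau<4/\pi$, then for large $k$ we have $\Delta_k(\varphi)\ge1-e^{-ck}$ for all $\varphi\in PW(\tau k)$.*

*Proof.* Let $V$ be the Poisson integral of $q$, extended evenly to the lower half-plane. For $z=\xi+iy$ with $y>0$,
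$$\partial_yV=\frac1\pi\operatorname{Re}\int_{-1}^1\frac{2t\,dt}{t-z}=\frac4\pi-\frac2\pi\Big\{\xi\log\Big|\frac{z+1}{z-1}\Big|+y\,\vartheta(z)\Big\},$$
where $\vartheta(z)\in(0,\pi)$ is the angle subtended by $[-1,1]$ at $z$. Thus $\partial_yV\le4/\pi$, and $\partial_yV\to4/\pi$ as $z\to0$.

(a) Choose $\delta>0$ with $\tau'=4/\pi+4\delta<\tau$, and put $\Phi=k(\tau'|y|-V)$. This function is continuous, harmonic off $\mathbb R$ and increasing in $|y|$, so it is subharmonic.

Let $\chi(y)$ be smooth, equal to 1 for $|y|\le\delta$ and to 0 for $|y|\ge2\delta$. Put $f=e^{-kz^2}\bar\partial\chi$. Since $V\le q(\xi)+4|y|/\pi$,
$$|f|e^{-\Phi}\le C\exp\{-k(\xi^2-q(\xi))-3\delta^2k\}.$$
Hence $\int|f|^2e^{-2\Phi}\le Ce^{-6\delta^2k}$. Take $v$ from (F3). Then $\varphi=\chi e^{-kz^2}-v$ is entire. The mean value inequality on unit discs gives $|\varphi(z)|\le C_k(1+|z|^2)e^{\tau'k|y|}$.

The function $v$ is analytic for $|y|<\delta$. Since $q$ is bounded and Lipschitz, $V$ is Hölder continuous of order $1/2$. So $\Phi\le-kq(\xi)+C$ on the disc of radius $k^{-2}$ about a real point $\xi$. The mean value inequality on that disc yields
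$$|e^{-k\xi^2}-\varphi(\xi)|=|v(\xi)|\le Ck^2e^{-3\delta^2k}(1+\xi^2)e^{-kq(\xi)}.$$
Let $j(\xi)=\{\sin(\xi/k)/(\xi/k)\}^3$. Then
$$(1+\xi^2)|j|\le \frac{Ck^3}{1+|\xi|},\qquad|1-j|\,e^{-k\xi^2}\le k^{-2}\xi^2e^{-k\xi^2}\le k^{-2}e^{-kq(\xi)}.$$
The even real part of $j\varphi$ therefore has the required properties.

(b) We may assume $\Delta_k(\varphi)\le1$, so that $|\varphi|\le2e^{-kq}$ on $\mathbb R$. By (F2),
$$\log|\varphi|\le\log2+k(\tau|y|-V).$$
Choose $\tau'\in(\tau,4/\pi)$. On a fixed small disc about 0 we have $V\ge\tau'|y|$. Averaging $\log|\varphi|$ over its boundary gives $|\varphi(0)|\le e^{-ck}$. Finally, $\Delta_k(\varphi)\ge1-|\varphi(0)|$. ∎

We also record an elementary inequality. Let $K\ge1$. If $|z|\le KR$ and $\operatorname{Re}z\ge-R/2$, then
$$\operatorname{Re}\frac1{z+R}\ge\frac{\operatorname{Re}z+R}{(K+1)^2R^2}\ge\frac cR.\tag{A1.5}$$
On the right half of the circle $|z|=KR$, the middle expression equals
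$$\Big(\frac K{K+1}\Big)^2\operatorname{Re}\frac1z+\frac1{(K+1)^2R}.\tag{A1.6}$$

## Appendix 2: upper bounds

Let $\bar G$ be the average, over the $N$ points $x_i$ of the window, of the images of $a(x_i,w)\Pi(dw)$ under $w\mapsto1/\gamma(x_i,w)$. Let $\bar\alpha$ be the lowest point of its support. By C.1,
$$\Big|E\hat S(t)-\int e^{-vt}\bar G(dv)\Big|\le Me^{-(1+\rho)\bar\alpha t},\qquad\operatorname{Var}\hat S(t)\le\frac{2Me^{-\bar\alpha t}}N.$$
Bernstein's inequality and a union bound show that $(\bar\alpha,\bar G)$ fits with probability at least $1-e^{-cL^2}$. We work on this event. Then $\hat\alpha\ge\bar\alpha$, and $(\bar\alpha,\hat G)$ also fits. Everything below is deterministic and uniform over $\mathcal P_D$.

Let $G$ and $G'$ be the images of $\bar G$ and $\hat G$ under $v\mapsto\lambda=v/\bar\alpha-1$. Both are supported in $[0,M^2]$. Put $\delta_n=(\log h)^{-2}=\sqrt\ell/L^2$, and note that $\delta_n=o(\eta_n)$ and $\delta_nT_n\to0$. By C.1–C.3,
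$$|\bar\alpha\gamma(x)-1|\le C\delta_n,\qquad G[0,\lambda]\ge c\lambda^D\quad\text{for }C\delta_n\le\lambda\le1.\tag{A2.1}$$

Let $\nu=G-G'$, $\ H(z)=\int e^{-\lambda z}\nu(d\lambda)$ and $\Lambda=\log N$. Then $|H|\le2M$ for $\operatorname{Re}z\ge0$. Apply (4) to both measures and write $y=\bar\alpha t$. This gives
$$|H(y)|\le CL^2e^{-\Lambda\psi(y/\Lambda)}$$
at the grid points in $[0,\Lambda]$. The bound extends to the whole interval, because $H$ is Lipschitz, the mesh is $O(1/N)$, and $e^{-\Lambda\psi}\ge N^{-1/2}$.

The function $\log|H(z)|+\Lambda u(z/\Lambda)$ is subharmonic and bounded above in the half-plane slit along $[0,\beta\Lambda]$. By Lemma A.1 it is at most $\log(CL^2)$ on the boundary. The maximum principle gives
$$|H(z)|\le CL^2e^{-\Lambda u(z/\Lambda)},\qquad\operatorname{Re}z\ge0.\tag{A2.2}$$

**Proposition A.4.** *Let $0<\varepsilon<1$. For every $\varphi\in PW((1-\varepsilon)\sigma)$,*
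$$\Big|\int\varphi(\sqrt\lambda)e^{-R\lambda}\nu(d\lambda)\Big|\le e^{-c\sqrt L}\,\|\varphi\|_2.$$

*Proof.* For $0\le\omega\le(1-\varepsilon)\sigma$ put
$$\Psi_\omega(z)=\sum_{j\ge0}\frac{j!\,\omega^{2j}}{(2j)!\,z^{j+1}}=\frac1z+\frac{\omega^2}{2z^2}\int_0^1\exp\Big\{\frac{\omega^2(1-v^2)}{4z}\Big\}dv.$$
The residue of $e^{-\lambda z}\Psi_\omega(z)$ at 0 is $\cos(\omega\sqrt\lambda)$. Let $K=2/\varepsilon$, and let $\Gamma$ be the boundary of $\{|z|\le KR,\ \operatorname{Re}z\ge-R/2\}$. Then
$$\int\cos(\omega\sqrt\lambda)e^{-R\lambda}\nu(d\lambda)=\frac1{2\pi i}\oint_\Gamma H(z+R)\Psi_\omega(z)\,dz.$$
By (A2.2), (A1.2) and C.4, the integrand has modulus at most
$$L^C\exp\Big[\frac{\sigma^2}4\Big\{(1-\varepsilon)^2\Big(\operatorname{Re}\frac1z\Big)_+-(1+o(1))\operatorname{Re}\frac1{z+R}\Big\}\Big].$$
Since $K/(K+1)>1-\varepsilon$, (A1.5) and (A1.6) show that the expression in braces is at most $-c/R$ on all of $\Gamma$. As $L^2/R=\sqrt L$, the integral is at most $e^{-c\sqrt L}$. Now apply (F1). ∎

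**Upper bounds in Theorems 1 and 3.** Fix $0<\varepsilon<1$ and let $\eta=\eta_n(1-\varepsilon)^{-4}$. Suppose that $\hat\alpha\ge\bar\alpha(1+\eta)$, so that $G'$ is supported in $[\eta,\infty)$. We use the Chebyshev-type function of van der Maas (1954), with a factor added for integrability:
$$\varphi(\xi)=\cos\big((1-\varepsilon)\sigma\sqrt{\xi^2-\eta}\,\big)\Big(\frac{\sin\xi}\xi\Big)^2.$$
It belongs to $PW((1-\varepsilon/2)\sigma)$, and $\|\varphi\|_2\le L^C$. It is bounded by 1 in modulus for $\xi^2\ge\eta$, and positive for $\xi^2<\eta$. By (6), it is at least $cL^{2D/\sqrt{1-\varepsilon}}$ for $\xi^2\le\varepsilon\eta$. Using (A2.1) and $R\eta\to0$, we get
$$\int\varphi(\sqrt\lambda)e^{-R\lambda}\nu(d\lambda)\ge c\,\eta^DL^{2D/\sqrt{1-\varepsilon}}-2M\to\infty.$$
This contradicts Proposition A.4.

Since $\varepsilon$ was arbitrary, (A2.1) now gives
$$-(1+o(1))\eta_n\le\hat\gamma/\gamma(x)-1\le o(\eta_n).$$
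Consequently $|\tilde\gamma/\gamma(x)-1|\le(1+o(1))\eta_n/2$. Outside the event considered the losses are bounded, and contribute $O(e^{-cL^2})$ to the risks. ∎

**Proof of Theorem 2(i).** Let $A(t)=\int e^{-\lambda t}G(d\lambda)$ and $\hat A(t)=\int e^{-\lambda t}G'(d\lambda)$, so that $H=A-\hat A$. By (A2.1), $cL^{-2D}\le A(t)\le M$ for $0\le t\le T_n$. We first show that
$$\hat A(t)/A(t)\to1\quad\text{uniformly for }L/2\le t\le(1-\varepsilon/2)T_n.\tag{A2.3}$$

For $t\le L^{7/4}$, use (A2.2) and the bound $u(y)\ge c/y$ for $y\ge1/2$. They give $|H(t)|\le\exp(-cL^{1/4})$, which suffices.

For larger $t$, take $k=2D\ell$ and $\tau$ slightly above $4/\pi$ in Lemma A.3(a), and put $\varphi(\xi)=\varphi_k(\xi\sqrt{(t-R)/k})$. Its type is at most $\tau\sqrt{kt}$. By (6) this is at most $(1-\varepsilon/8)\sigma$ when $\tau$ is close enough to $4/\pi$. Also $\|\varphi\|_2\le C$, and
$$\big|e^{-\lambda t}-\varphi(\sqrt\lambda)e^{-R\lambda}\big|\le\Delta_k(\varphi_k)\,(e^{-\lambda t}+L^{-2D}).$$
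Proposition A.4 therefore gives
$$|H(t)|\le e^{-c\sqrt L}+o(1)\{A(t)+\hat A(t)+L^{-2D}\}.$$
This proves (A2.3).

Now let $\bar\alpha t$ lie in the range of (A2.3). By C.2 and $\delta_nT_n\to0$, the main term of (3) at $x'=x$ and $z=e^t$ is $(1+o(1))e^{-\bar\alpha t}A(\bar\alpha t)$. The remainder is negligible in comparison. Hence, uniformly in this range,
$$1-F(e^t\mid x)=(1+o(1))\int e^{-vt}\hat G(dv)=e^{-\bar\alpha t+O(\ell)}.$$
It follows that $\hat t=\log\hat Q(p)$ satisfies $\bar\alpha\hat t=\log(1/p)+O(\ell)$, which is well inside the range. The logarithm of the fitted tail has slope at most $-1/M$. So, for any fixed $\delta>0$ and large $n$,
$$1-F(e^{\hat t+\delta}\mid x)<p<1-F(e^{\hat t-\delta}\mid x).$$
Therefore $|\log Q(p)-\hat t|\le\delta$. ∎

## Appendix 3: lower bounds

The models in this appendix do not depend on the recorded covariate. The omitted covariate is $\lambda\in[0,\rho+1]$, the index is $1/(1+\lambda)$, and $a$ is constant. We call $a\Pi$ the mixing measure.

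**Proposition A.5.** *Let $0<\varepsilon<1$. Let $G_*$ be a positive measure on $[0,\rho+1]$ of mass $1/2$, with $G_*[0,1/R]\ge L^{-C}$. Let $\nu$ be a signed measure on $[0,\infty)$ with $\|\nu\|\to0$ and*
$$\int\varphi(\sqrt\lambda)\,\nu(d\lambda)=0\quad\text{for all }\varphi\in PW((1+\varepsilon)\sigma).\tag{A3.1}$$
*Both measures may depend on $n$. Then there are a signed measure $\tilde\nu$ on $[0,\rho+1]$ and models $P_0,P_1$ satisfying C.1 and C.2 such that:*

*(a) $\tilde\nu=e^{-R\lambda}\nu$ on $[0,1/R]$, and $\|\tilde\nu-e^{-R\lambda}\nu\|\le e^{-c\sqrt L}$;*

*(b) the mixing measures are $G_0=G_*+\tilde\nu^-$ and $G_1=G_*+\tilde\nu^+$, and $r=0$ under $P_0$;*

*(c) the total variation distance between the two laws of the sample tends to 0.*

*Proof.* We modify $e^{-R\lambda}\nu$ slightly so that its Laplace transform is divisible by $B$. We then use the remainder $r$ to hide the difference at low levels.

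*Step 1: the transform is small.* Let $H(z)=\int e^{-\lambda(z+R)}\nu(d\lambda)$ and $K=2/\varepsilon$. By (A3.1) and (F1), $\int\cos(\omega\sqrt\lambda)\nu(d\lambda)=0$ for $0\le\omega\le(1+\varepsilon)\sigma$. Combine this with the identity
$$e^{-\lambda\zeta}=(\pi\zeta)^{-1/2}\int_0^\infty e^{-\omega^2/(4\zeta)}\cos(\omega\sqrt\lambda)\,d\omega,\qquad\operatorname{Re}\zeta>0.$$
For $|z|\le KR$ and $\operatorname{Re}z\ge-R/2$ we obtain
$$|H(z)|\le C\exp\Big\{-(1+\varepsilon)^2\frac{\sigma^2}4\operatorname{Re}\frac1{z+R}\Big\}\le e^{-c\sqrt L}.\tag{A3.2}$$

Let $\Gamma$ be the boundary of $\{|z|\le KR,\ \operatorname{Re}z\ge L^{-3}\}$. It encloses all zeros of $B$. Put $Y(z)=e^{z/R}H(z)/B(z)$. Then
$$|Y|\le e^{-c\sqrt L}\quad\text{on }\Gamma.\tag{A3.3}$$
On the arc this follows from (A3.2), (A1.4) and (A1.6), since $(1+\varepsilon)K/(K+1)>1$. On the vertical segment it follows from (A3.2), because there
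$$1/|B|\le\prod_j\frac{y_j+L^{-3}}{y_j-L^{-3}}\le C.$$

*Step 2: the correction.* Let $Y_0$ be the sum of the principal parts of $Y$ at the points $y_j$. The integral
$$\frac1{2\pi i}\oint_\Gamma\frac{Y(\zeta)}{\zeta-z}\,d\zeta$$
equals $-Y_0(z)$ outside $\Gamma$ and $(Y-Y_0)(z)$ inside. By (A3.3), $|Y_0(iy)|\le e^{-c\sqrt L}/(1+|y|)$ for real $y$. Likewise, $Y-Y_0$ and its derivative are at most $e^{-c\sqrt L}$ in modulus on $[1,2L]$.

The product $BY_0$ is a real rational function that vanishes at infinity and has its poles in the left half-plane. It is therefore the Laplace transform of a real function $m$ on $[0,\infty)$. Since $|B|=1$ on the imaginary axis, Plancherel's theorem gives $\|m\|_2\le e^{-c\sqrt L}$.

The signed measure
$$e^{-R\lambda}\nu(d\lambda)-m(\lambda-1/R)\,1_{\{\lambda>1/R\}}\,d\lambda\tag{A3.4}$$
has Laplace transform $H_1=H-e^{-z/R}BY_0=e^{-z/R}B\,(Y-Y_0)$. By (A1.3) and $u\ge\psi$,
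$$|H_1(t)|+|H_1'(t)|\le e^{-c\sqrt L}e^{-L\psi(t/L)},\qquad1\le t\le2L.\tag{A3.5}$$
For $t\ge2L$ the left side is bounded, directly from (A3.4).

Let $\tilde\nu$ be the restriction of (A3.4) to $[0,\rho+1]$, and let $\tilde H$ be its Laplace transform. Then (a) holds. Estimating the discarded part, with the Cauchy–Schwarz inequality for $m$, gives
$$|H_1-\tilde H|+|H_1'-\tilde H'|\le e^{-c\sqrt L}e^{-(\rho+1)t},\qquad t\ge1.$$
On $[0,1]$ we have $|\tilde H|+|\tilde H'|\le e^{-c\sqrt L}$. This follows from (A3.2), Cauchy's estimate for $H'$, and the smallness of the two modifications.

*Step 3: the models.* Let $\chi(t)=\min\{1,(t-sL)_+\}$ and $b=\chi H_1-\tilde H$. For $t\le sL+1$ we have $L\psi(t/L)\ge\rho t-C$. The bounds of Step 2 thus give, for almost all $t\ge0$,
$$|b(t)|+|b'(t)|\le e^{-c\sqrt L}e^{-(\rho+1/L)t}.$$

Define $G_j$ as in (b), and put $a_j=\|G_j\|\in[1/2,3/4]$ and $\Pi_j=G_j/a_j$. Under $P_0$ take $r=0$. Under $P_1$ take, for every $\lambda$,
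$$r(e^t)=\frac{e^{-t}b(t)}{I(t)},\qquad I(t)=\int e^{-(1+\rho)(1+\lambda)t}\,\Pi_1(d\lambda).$$
Here $I(t)\ge L^{-C}e^{-(1+\rho+1/L)t}$ and $|I'|\le CI$. So $r(e^t)$ and its derivative in $t$ tend to 0 uniformly.

Each integrand in (3) is therefore a decreasing function of $z\ge1$ with values in $(0,1)$. We put the remaining mass at $Z=1$. Condition C.1 holds because $M\ge\rho+4$, and C.2 is trivial.

*Step 4: the distance.* The survival functions $S_0,S_1$ of $\log Z$ satisfy
$$S_1(t)=S_0(t)+e^{-t}\chi(t)H_1(t).$$
In particular the two laws agree on $[0,sL]$. Under $P_0$ the density of $\log Z$ is at least $L^{-C}e^{-(1+1/R)t}$. The chi-square divergence for one observation is thus at most
$$L^C\int_{sL}^\infty e^{-(1-1/R)t}\{H_1(t)^2+H_1'(t)^2\}\,dt.$$
For $t\ge sL$ we have $2L\psi(t/L)=L-t$. By (A3.5), the range $[sL,2L]$ contributes at most $L^Ce^{-c\sqrt L}/n$. The rest contributes at most $L^C/n^2$. The divergence is $o(1/n)$, which proves (c). ∎

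**Lower bounds in Theorems 1 and 3.** Fix $0<\varepsilon<1$ and let $\eta=\eta_n(1-\varepsilon)^2/(1+\varepsilon)^2$. If $\varphi\in PW((1+\varepsilon)\sigma)$, then $y\mapsto\varphi(\sqrt{y^2+\eta})$ is entire, of type at most $(1+\varepsilon)\sigma$, and bounded on $\mathbb R$. Applying (F2) at $y=i\sqrt{\eta-\lambda}$ gives
$$\Big|\int_0^\eta\varphi(\sqrt\lambda)\,D\lambda^{D-1}d\lambda\Big|\le\eta^De^{(1+\varepsilon)\sigma\sqrt\eta}\,\sup_{\lambda\ge\eta}|\varphi(\sqrt\lambda)|.$$
By (6), the factor before the supremum is $L^{-2D\varepsilon+o(1)}$. The Hahn–Banach and Riesz theorems, applied in $C_0[\eta,\infty)$, give a signed measure $\nu'$ on $[\eta,\infty)$ that represents the integral on the left and has $\|\nu'\|\to0$. Then
$$\nu=D\lambda^{D-1}1_{[0,\eta)}\,d\lambda-\nu'$$
satisfies (A3.1).

Let $G_*$ have mass $1/4$ at $\eta$ and mass $1/4$ spread uniformly on $[\eta,\rho+1]$. Since $\eta<1/R$, Proposition A.5 applies. The two models have the following properties.

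- The law $\Pi_0$ is supported in $[\eta,\rho+1]$ and has mass at least $1/4$ at $\eta$. So $\gamma(x)=1/(1+\eta)$ under $P_0$, and $P_0\in\mathcal P_{D'}$ for every $D'>0$.
- The law $\Pi_1$ satisfies $\Pi_1[0,\lambda]\ge\lambda^D/4$ for $\lambda\le1$. So $\gamma(x)=1$ under $P_1$, and $P_1\in\mathcal P_D$.

For any estimate, the two relative errors add up to at least $\eta/(1+\eta)$. By (c), the two risks add up to at least $(1-o(1))\eta$.

Letting $\varepsilon\to0$ gives the lower bound of Theorem 1 and inequality (7). Letting $D'\to0$ in (7), and using Appendix 2, gives the remaining assertions of Theorem 3. ∎

**Proof of the Corollary.** The Lipschitz class satisfies C.3 with $M^D$ in place of $M$. Neither the estimator nor the conclusion of Appendix 2 depends on the constant in C.3. This gives the upper bound.

For the lower bound, let $F_j$ be the distribution function of the law $\Pi_j$ just constructed. On $[0,\eta)$ the density of $\Pi_1$ lies between two constant multiples of $\lambda^{D-1}$. On $[\eta,\rho+1]$ both laws dominate a constant multiple of Lebesgue measure. Hence the difference quotients of $F_j^{1/D}$ on the support of $\Pi_j$ are bounded below by a positive constant that depends only on $\rho$ and $D$.

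It follows that $\lambda_j(w)=F_j^{-1}(\|w\|_\infty^D)$, extended by continuity at $w=0$, is Lipschitz with a constant depending only on $\rho$ and $D$. It has law $\Pi_j$ when $w$ is uniform on $[0,1]^D$. So both models belong to the Lipschitz class when $M$ is large. ∎

**Proof of Theorem 2(ii).** Take a small $\varepsilon'>0$ and put
$$k=2D(1-2\varepsilon')\ell,\qquad\delta=L^{-2D(1-\varepsilon')},\qquad t=\log\frac\delta{2p_n}.$$
Then $t\ge(1+\varepsilon/2)T_n$. By (6), we can choose $\varepsilon'$ so that
$$\frac{(1+\varepsilon')\sigma}{\sqrt{k(t+R)}}\le\tau$$
for a fixed $\tau<4/\pi$.

Give $C_0[0,\infty)$ the norm $\sup|f|/\Omega$, where $\Omega(\lambda)=\max(e^{-\lambda(t+R)},e^{-k})$. Apply Lemma A.3(b) in the variable $\xi=\sqrt{\lambda(t+R)/k}$. It shows that $e^{-\lambda(t+R)}$ is at distance at least $1-e^{-ck}$ from the functions $\varphi(\sqrt\lambda)$ with $\varphi\in PW((1+\varepsilon')\sigma)$.

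By the Hahn–Banach theorem there is a signed measure $\nu$ that satisfies (A3.1), with $\varepsilon'$ in place of $\varepsilon$, and
$$\int\Omega\,d|\nu|=\delta,\qquad\int e^{-\lambda(t+R)}\nu(d\lambda)\ge(1-e^{-ck})\delta.$$
Then $\|\nu\|\le\delta e^k\to0$. The two relations also imply $\int e^{-\lambda(t+R)}\nu^-(d\lambda)\le e^{-ck}\delta$.

Apply Proposition A.5 with $G_*=\frac12D\lambda^{D-1}d\lambda$ on $[0,1]$. Both models belong to $\mathcal P_D$ and have $\gamma(x)=1$. Let $A_j$ be the Laplace transform of $G_j$. The measure $G_*$ contributes at most $Ct^{-D}\le\delta L^{-c}$ to $A_j(t)$. By (a), for some $c_1>0$,
$$A_1(t)\ge(1-o(1))\delta,\qquad A_0(t)\le\delta L^{-c_1}.$$

Under $P_1$ we have $S_1(t)\ge e^{-t}\{A_1(t)-Me^{-\rho t}\}>p_n$. So $\log Q(p_n)\ge t$.

Under $P_0$, put $t_0=c_1\ell/2$. Hölder's inequality gives $A_0(t-t_0)\le A_0(t)^{1-t_0/t}\le2\delta L^{-c_1}$. Hence $S_0(t-t_0)\le4p_nL^{-c_1/2}<p_n$, and $\log Q(p_n)\le t-t_0$.

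The two log-quantiles differ by at least $c_1\ell/2$, while the total variation distance between the samples tends to 0. The assertion follows with $c=c_1/4$. ∎
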